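# THE OPTIMAL STARTING RADIUS FOR ANALYTIC OPERATOR EQUATIONS

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Let $F$ be an operator in a real or complex Banach space $X$, analytic in a ball of radius $R$ about a simple zero. Interpolatory iterations of high order are known to converge from distances approaching $R/2$. We ask how far from the zero an arbitrary deterministic method may start, if it must reach a small residual at a cost which is uniform over operators with a given bound on the normalized Taylor series.

In infinite dimension the threshold is $R/K_f(X)$, where $K_f(X)$ is the finite Kottman constant. In Euclidean space of dimension $N$, for a sufficiently large Taylor bound, the number of evaluations changes at $R/\sqrt2$ from independent of $N$ to exponential in $N$.

## 1. INTRODUCTION

Traub and Woźniakowski [76] analyzed the interpolatory iteration $I_n$, which uses $F,F',\dots,F^{(n-1)}$. Its radius of convergence is at least $(1+o(1))R/2$ for operators analytic in a ball of radius $R$, and at least of order $n^{1/\rho}$ for entire operators of growth order $\rho$. These bounds hold in every Banach space. Their examples of sharpness concern only $I_n$, on the real line, with $n$ odd.

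We determine how much can be gained by changing the method. We allow every deterministic method which evaluates $F$ and its derivatives at a bounded number of adaptively chosen points, and we accept any output with a small residual.

In Section 3 we prove that the optimal radius in an infinite-dimensional space $X$ is $R/K_f(X)$. It equals $R/\sqrt2$ in Hilbert space, and no infinite-dimensional space does better. It exceeds $R/2$ exactly when $X$ is P-convex. In Section 4 we prove that, in Euclidean $N$-space, starting beyond $R/\sqrt2$ requires exponentially many evaluations of any order, for a class whose constants do not depend on $N$. In Section 5 we show that in infinite dimension no method with boundedly many evaluations of order at most $n$ improves the rate $n^{1/\rho}$.

Wasilkowski [80, 82] studied the existence of globally convergent iterations using linear information, without a uniform bound on cost. Hirsch, Papadimitriou and Vavasis [89] and Su, Zhang and Zhao [26] give exponential lower bounds for fixed and stationary points. Jang and Ryu [26] give lower bounds for fixed point methods using higher derivatives. These three papers concern classes of finite smoothness. For our class, Theorem 2.1 shows that there is no exponential lower bound in Euclidean space below $R/\sqrt2$.

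## 2. METHODS USING STANDARD INFORMATION

Let $X\ne\{0\}$ be a real or complex Banach space, with open balls $B(a,s)$ and closed balls $\bar B(a,s)$. For an analytic map with scalar or vector values, put
$$|F|_{a,s}=\sum_{i\ge0}\frac{\|F^{(i)}(a)\|}{i!}\,s^i ,$$
where the derivatives carry their multilinear norms. Multiplication and re-expansion of power series give
$$|hF|_{a,s}\le |h|_{a,s}|F|_{a,s},\qquad |F|_{b,s}\le |F|_{a,s+\|a-b\|}.$$

Fix a starting point $x_0$ and numbers $0<r<R$ and $M\ge1$. Let $\mathcal F(r,M)$ consist of the analytic maps $F:D\to X$, with $D\subset X$ open and depending on $F$, for which there is a point $\alpha$ such that $B(\alpha,R)\subset D$, $F$ is the sum of its Taylor series at $\alpha$ on this ball, and

$$(2.1)\qquad F(\alpha)=0,\quad \|\alpha-x_0\|\le r,\quad \|F'(\alpha)^{-1}\|\le1,\quad |F|_{\alpha,R}\le MR .$$

An operator satisfying the coefficient condition (3.17) of Traub and Woźniakowski [76] satisfies the last two inequalities, for some $M$, after multiplication by $F'(\alpha)^{-1}$ and an arbitrarily small reduction of $R$.

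An *evaluation of order* $n$ at $x$ returns the standard information $F(x),\dots,F^{(n-1)}(x)$, or reports that $x\notin D$. A *method with $T$ evaluations* chooses at most $T$ points and finite orders, each as an arbitrary function of the earlier answers, and then outputs a point $y$. Only evaluations are counted.

**Definition 2.1**

Let $T(X,r,M,\varepsilon)$ be the least $T$ for which some method achieves $y\in D$ and $\|F(y)\|\le\varepsilon R$ for every $F\in\mathcal F(r,M)$. It is $+\infty$ if there is no such method. The *optimal radius* is
$$\Gamma(X)=\sup\{r<R:\ T(X,r,M,\varepsilon)<\infty\ \text{ for all } M\ge1,\ \varepsilon>0\}.\qquad■$$

**Remark 2.1**

Traub and Woźniakowski require convergence to $\alpha$ itself, and their convergence theorem selects a root of the Taylor polynomial by its distance from $\alpha$. Our methods see only the evaluations. Since several zeros may satisfy (2.1), we do not prescribe which is to be found. In particular, our lower bounds do not come from a method finding the "wrong" zero. ■

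Replacing $F$ by $F(x_0+Rx)/R$, we assume from now on that $x_0=0$ and $R=1$, except where $R$ is displayed.

**Theorem 2.1**

Let $0<r,\sigma<1$, and suppose that $\bar B(0,r)$ does not contain $k+1$ points with mutual distances greater than $\sigma$. There is an $n\le C(r,\sigma)(1+\log M)$ with the following property. For $F\in\mathcal F(r,M)$, one evaluation of order $n$ at $0$ determines at most $k$ points, from one of which the Newton iterates $y_i$ converge to a zero of $F$ and satisfy $\|F(y_i)\|\le4^{-2^i}$. Consequently

$$(2.2)\qquad T(X,r,M,\varepsilon)\le 1+k(i+1)\quad\text{whenever } i\ge0\text{ is an integer with }4^{-2^i}\le\varepsilon .$$

**Proof**

Call $\beta$ admissible if some $G\in\mathcal F(r,M)$, with $\beta$ in the role of $\alpha$, has the same information of order $n$ at $0$ as $F$. Choose a maximal set of admissible points with mutual distances greater than $\sigma$. The choice depends only on the information, and the set has at most $k$ elements. Since $\alpha$ is admissible, one element $\beta$ satisfies $\|\beta-\alpha\|\le\sigma$. Let $G$ correspond to $\beta$, and put $H=F-G$ and $\eta=1-\max(r,\sigma)$.

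The segment $[0,\beta]$ lies in $\bar B(\alpha,1-\eta)\cap\bar B(\beta,1-\eta)$. Fix $x\in\bar B(\beta,\eta/2)$ and a functional $\ell$ of norm one. Let $U\subset\mathbb C$ be the open $\eta/4$-neighborhood of $[0,1]$. For $s\in[0,1]$, $|\zeta|<\eta/4$ and $a\in\{\alpha,\beta\}$ we have
$$\|sx-a\|+|\zeta|\,\|x\|<1 .$$
The $i$th term of the Taylor series of $\ell F$ at $\alpha$, evaluated at $zx$, is therefore a polynomial in $z$ bounded on $U$ by $\|F^{(i)}(\alpha)\|/i!$. The same holds for $G$ at $\beta$. Thus, over either field, $z\mapsto\ell H(zx)$ defines a holomorphic function on $U$, bounded by $2M$, with a zero of order at least $n$ at $0$.

Map $U$ conformally onto the unit disk, fixing $0$, and let $\theta<1$ be the modulus of the image of $1$. The Schwarz lemma gives
$$\|H(x)\|\le\delta:=2M\theta^n\qquad\text{on }\bar B(\beta,\eta/2).$$

On this ball $|F|_{x,\eta/2}$ and $|G|_{x,\eta/2}$ are at most $M$, so $\|F''\|$ and $\|G''\|$ are at most $\Lambda=8M/\eta^2$. Take the least $n$ with $\delta\le1/(32\Lambda)$, and put $t=1/(4\Lambda)\le\eta/2$. By Taylor's formula,
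$$\|H'(\beta)\|\le2\delta/t+\Lambda t\le\tfrac12 .$$
Hence $\|F'(x)-G'(\beta)\|\le3/4$ and $\|F'(x)^{-1}\|\le4$ on $\bar B(\beta,t)$.

Start Newton iteration at $y_0=\beta$ and put $e_i=8\Lambda\|F(y_i)\|$. Then $e_0\le1/4$. By induction,
$$\|y_{i+1}-y_i\|\le \frac{e_i}{2\Lambda},\qquad e_{i+1}\le e_i^2 ,$$
and the iterates stay in $\bar B(\beta,t)$ because the steps have total length at most $1/(6\Lambda)$. This proves the convergence statement.

For (2.2), run Newton iteration from each chosen point, abandon any sequence which becomes undefined, and output the evaluated point of least residual. ■

## 3. THE OPTIMAL RADIUS IN A BANACH SPACE

Put
$$d_k(X)=\sup\Big\{\min_{i\ne j}\|a_i-a_j\|:\ a_1,\dots,a_k\in\bar B(0,1)\Big\},\qquad K_f(X)=\inf_{k\ge2} d_k(X).$$
The number $K_f(X)$ is the *finite Kottman constant*; see Castillo, González, Kania and Papini [19]. The condition $K_f(X)<2$ is the *P-convexity* of Kottman [70].

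We first reduce the lower bounds to the construction of one operator with many zeros. The argument is a resisting oracle in the sense of Nemirovsky and Yudin [83], with the answers realized by a polynomial perturbation. We call $\Phi$ entire if it is the sum of its Taylor series at $0$ and $|\Phi|_{0,s}<\infty$ for all $s$.

**Lemma 3.1**

Let $r<1$ and let $\Phi:X\to X$ be entire with $|\Phi|_{0,2}\le M-1$. Let $\alpha_1,\dots,\alpha_k\in\bar B(0,r)$ be zeros of $\Phi$ with $\|\Phi'(\alpha_j)^{-1}\|\le1$. Suppose that

$$(3.1)\qquad\text{every }x\text{ with }\|\Phi(x)\|<1\text{ lies in at most }\nu\text{ of the balls }\bar B(\alpha_j,1).$$

If $\nu(T+1)<k$, then for every method with $T$ evaluations there is an $F\in\mathcal F(r,M)$ such that $F-\Phi$ is a polynomial and $\|F\|\ge1$ at all evaluated points and at the output.

**Proof**

Fix a unit vector $v$. Answer an evaluation at $x$ with the information of $\Phi$ if $\|\Phi(x)\|\ge1$, and with that of $\Phi+2v$ otherwise. Let $S$ consist of the evaluated points and the output, and let $S_0=\{y\in S:\|\Phi(y)\|<1\}$. Let $n\ge2$ bound the orders used.

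By (3.1) there is an $\alpha=\alpha_j$ with $\|y-\alpha\|>1$ for all $y\in S_0$. In particular $\alpha\notin S$. For $y\in S_0$, the Hahn–Banach theorem gives an affine function $u_y$ with
$$u_y(y)=1,\qquad u_y(\alpha)=0,\qquad |u_y|_{\alpha,1}=1/\|y-\alpha\|<1 .$$
Let $p_y$ be a product of affine functions which equals $1$ at $y$ and vanishes at the other points of $S\cup\{\alpha\}$. For a positive integer $s$ put
$$h=1-\prod_{y\in S_0}\big(1-p_y^{\,n}u_y^{\,s}\big)^n .$$
Then $h-1$ vanishes to order $n$ on $S_0$, and $h$ vanishes to order $n$ on $(S\setminus S_0)\cup\{\alpha\}$. Since $|p_y^nu_y^s|_{\alpha,1}\to0$ as $s\to\infty$, we may arrange $|h|_{\alpha,1}\le1/2$.

The operator $F=\Phi+2hv$ satisfies (2.1) and produces all the answers given. Its norm is at least $1$ on $S$. ■

The main difficulty is to let $k$ grow while $M$ stays fixed. For this we need separated vectors whose coordinate functionals are jointly bounded. We use the following theorem of Pisier [73], combined with the self-duality of B-convexity; see Diestel, Jarchow and Tonge [95, Chapter 13]. Every Banach space satisfies one of these conditions:

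(A) For all $k$ and $\epsilon>0$ there are unit vectors $a_1,\dots,a_k$ with $\|\sum c_ja_j\|\ge(1-\epsilon)\sum|c_j|$ for all scalars $c_j$.

(B) There are $q\in(1,2]$ and $C_q$ such that $\mathbb E\|\sum\theta_jg_j\|\le C_q(\sum\|g_j\|^q)^{1/q}$ for every finite family $g_j\in X^*$, where the $\theta_j$ are independent uniform signs.

**Lemma 3.2**

Let $0<\sigma<K_f(X)$. There are an integer $m\ge2$ and a constant $C$ with the following property. For every $k$ there exist $a_1,\dots,a_k\in\bar B(0,1)$ with mutual distances greater than $\sigma$, and $\ell_1,\dots,\ell_k\in X^*$, such that
$$\ell_i(a_j)=\delta_{ij},\qquad \Big(\sum_j|\ell_j(x)|^m\Big)^{1/m}\le C\|x\|\quad\text{for all }x .$$

**Proof**

*Case (A).* Take $\epsilon\le1/2$ with $2(1-\epsilon)>\sigma$. For each sign vector $\theta$ there is an $f_\theta\in X^*$ with $f_\theta(a_j)=\theta_j$ and $\|f_\theta\|\le2$. Put $\ell_j=\mathbb E\,\theta_jf_\theta$. These functionals are biorthogonal to the $a_j$, and Bessel's inequality gives
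$$\sum|\ell_j(x)|^2\le\mathbb E|f_\theta(x)|^2\le4\|x\|^2 .$$

*Case (B).* The unit ball contains arbitrarily large sets with mutual distances greater than $\sigma$. Let $E$ be a subspace of dimension less than $J$. The points of such a set at distance less than $\sigma/4$ from $E$ yield $\sigma/2$-separated points of $E\cap\bar B(0,2)$. Their number is therefore bounded in terms of $J$ and $\sigma$.

Thus, for any $J$, we can successively select $b_1,\dots,b_J$ from one such set, each at distance at least $\sigma/4$ from the span of its predecessors. Put $A=4/\sigma$ and choose functionals with
$$\|f_j\|\le A,\qquad f_j(b_j)=1,\qquad f_j(b_i)=0\quad(i<j).$$

Fix an integer $L\ge4Ak$. By the finite Ramsey theorem, for large $J$ we may pass to a subsequence of length $k(L+1)$ on which:

(i) the numbers $f_i(b_j)$, $i<j$, differ from one another by at most $1/(2k)$;

(ii) for each $c$ with $\sum_{j\le k}|c_j|^q\le1$, the numbers $\|\sum_jc_j(f_{i_j}-f_{i'_j})\|$, where $i_1<i_1'<\dots<i_k<i_k'$, differ from one another by at most $1/2$.

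For (ii), note that these functions of $c$ are uniformly bounded and uniformly Lipschitz on a compact set. They fall into finitely many classes of uniform diameter at most $1/2$, and the number of classes does not depend on $J$.

We now use the averaging argument of Brunel and Sucheston [74]. Put $p_j=(j-1)(L+1)+1$ and
$$a_j=b_{p_j},\qquad g_{j,s}=f_{p_j+s}-f_{p_j+s+1}\quad(0\le s<L),\qquad g_j=g_{j,0}.$$
Let $c$ be as in (ii) and $I\subset\{1,\dots,k\}$. Average
$$\sum_{j\in I}c_jg_j+\sum_{j\notin I}c_jg_{j,s}$$
over $s$. The second sum telescopes, so its average has norm at most $2Ak/L\le1/2$. By (ii),
$$\Big\|\sum_{j\in I}c_jg_j\Big\|\le\Big\|\sum_{j\le k}c_jg_j\Big\|+1 .$$
Apply this to the coefficients $\theta_jc_j$ and the two sets on which $\theta_j$ is constant, and then average over $\theta$. We obtain
$$\Big\|\sum c_jg_j\Big\|\le2\,\mathbb E\Big\|\sum\theta_jc_jg_j\Big\|+2\le4AC_q+2 .$$
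By duality, $Gx=(g_j(x))_j$ defines an operator into $\ell_{q'}^k$, $q'=q/(q-1)$, of norm at most $4AC_q+2$.

The matrix $W=(g_i(a_j))$ has unit diagonal, and by (i) its other entries have modulus at most $1/(2k)$. Hence $\|W^{-1}\|\le2$ on $\ell^k_{q'}$. Let the $\ell_j$ be the coordinates of $W^{-1}G$, and take any integer $m\ge q'$. ■

**Theorem 3.1**

Let $X$ be infinite-dimensional and $1/K_f(X)<r<1$. There is an $M=M(X,r)$ with the following property. For every $T$ and every method with $T$ evaluations, some entire $F\in\mathcal F(r,M)$ satisfies $\|F\|\ge1$ at all evaluated points and at the output.

**Proof**

Choose $\sigma$ with $1/r<\sigma<K_f(X)$. Apply Lemma 3.2 with $k+1$ vectors, indexed from $0$ to $k$, and put $\alpha_j=ra_j$ and $t_j=\ell_j/r$. With a new constant $C\ge1$,

$$(3.2)\qquad t_i(\alpha_j)=\delta_{ij},\qquad\sum_{j=0}^k|t_j(x)|^m\le C^m\|x\|^m .$$

All constants below are independent of $k$. Define
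$$\varphi(t)=t(1-t)\exp\Big(t+\frac{t^2}2+\dots+\frac{t^m}m\Big),\qquad\psi(t)=t-\varphi(t)=\sum_{i\ge m+2}\psi_it^i .$$
The only zeros of $\varphi$ are $0$ and $1$, and both are simple. Put $L=6C$, $w_j=\alpha_j+L\alpha_0$ and

$$(3.3)\qquad\Phi_0(x)=x+L\alpha_0-\sum_{j=1}^k\psi(t_j(x))\,w_j .$$

For $i\ge m$, Hölder's inequality and (3.2) give $\sum_j|t_j(x_1)\cdots t_j(x_i)|\le C^i\|x_1\|\cdots\|x_i\|$. Therefore
$$|\Phi_0|_{0,s}\le s+L+(1+L)\sum_i|\psi_i|(Cs)^i ,$$
which is finite and independent of $k$.

For $1\le i\le k$ we have $\Phi_0(\alpha_i)=0$ and $\Phi_0'(\alpha_i)=I-\psi'(1)P_i$, where $P_ix=t_i(x)w_i$ is a projection of norm at most $C(1+L)$. The inverse is
$$I+\frac{\psi'(1)}{\varphi'(1)}P_i ,$$
and its norm is at most a constant $C_0$.

We next locate the points of small residual. Let $\|x\|\le2$ and $\|\Phi_0(x)\|<\delta\le1$, and write $\xi_j=t_j(x)$. From (3.3),
$$t_j(\Phi_0(x))=\varphi(\xi_j)\quad(j\ge1),\qquad t_0(\Phi_0(x))=\xi_0+L\Big(1-\sum_{j\ge1}\psi(\xi_j)\Big).$$
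The second identity gives

$$(3.4)\qquad\Big|1-\sum_{j\ge1}\psi(\xi_j)\Big|\le\frac{3C}L=\frac12 .$$

On $|t|\le2C$, the distance from $t$ to $\{0,1\}$ is at most a constant times $|\varphi(t)|$. The first identity and (3.2) therefore give $e_j\in\{0,1\}$ with
$$\sum_{j\ge1}|\xi_j-e_j|^m\le(C_1\delta)^m .$$
At most $(2C+C_1)^m$ of the $e_j$ equal $1$. For these indices use the Lipschitz bound for $\psi$ on $|t|\le 2C$. For the others use $|\psi(t)|\le\mathrm{const}\cdot|t|^m$. This yields
$$\sum_{j\ge1}|\psi(\xi_j)-e_j|\le C_2\delta .$$
If $C_2\delta<1/2$, then (3.4) forces exactly one of the $e_j$, say $e_i$, to equal $1$. Consequently
$$\|x-\alpha_i\|=\Big\|\Phi_0(x)+\sum_{j\ge1}(\psi(\xi_j)-e_j)w_j\Big\|\le C_3\delta .$$

Fix $\delta$ so small that also $C_3\delta\le r\sigma-1$. Then $\|x-\alpha_j\|>1$ for every $j\ne i$. A point with $\|x\|>2$ lies in none of the balls $\bar B(\alpha_j,1)$. Thus $\Phi=\max(C_0,1/\delta)\,\Phi_0$ satisfies Lemma 3.1 with $\nu=1$ and with $M$ independent of $k$. Take $k=T+2$. ■

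**Corollary 3.1**

If $\dim X<\infty$, then $\Gamma(X)=R$. If $\dim X=\infty$, then
$$\Gamma(X)=\frac R{K_f(X)},\qquad\frac R2\le\Gamma(X)\le\frac R{\sqrt2}.$$
The value is $R/2$ exactly when $X$ is not P-convex. It is $R/\sqrt2$ when $X$ is an infinite-dimensional Hilbert space.

**Proof**

If $r<1$ and $rK_f(X)<1$, choose $k$ with $\sigma=r\,d_{k+1}(X)<1$ and apply Theorem 2.1. In finite dimension $K_f(X)=0$ by compactness. In infinite dimension Dvoretzky's theorem on almost Euclidean subspaces gives $K_f(X)\ge\sqrt2$, and Theorem 3.1 excludes every $r>1/K_f(X)$.

Any $k$ points in the unit ball of a Hilbert space satisfy $\sum_{i<j}\|a_i-a_j\|^2\le k^2$. Hence, in every Hilbert space,

$$(3.5)\qquad d_k(X)^2\le\frac{2k}{k-1}.\qquad■$$

**Remark 3.1**

The known value $K_f(L_p[0,1])=\max(2^{1/p},2^{1-1/p})$ gives the optimal radius in $L_p[0,1]$ for $1\le p<\infty$. See Castillo, González, Kania and Papini [19] for the Kottman constant of $L_p$ and the passage to $K_f$ by ultrapowers. In $L_1[0,1]$, $c_0$ and $C[0,1]$ the radius $R/2$ cannot be improved. ■

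## 4. EXPONENTIAL COST IN EUCLIDEAN SPACE

In dimension $N$, the construction (3.3) supplies fewer than $N$ zeros to Lemma 3.1. An exponential bound requires exponentially many well-conditioned zeros, with $M$ independent of $N$.

We obtain them from the Hamiltonian of the spherical $p$-spin model, whose expected number of local minima was computed by Auffinger, Ben Arous and Černý [13]. For large $p$, a direct argument gives the statement we need.

**Lemma 4.1**

There are absolute constants $p$ and $C$ with the following property. For every $N\ge2p$ there is a polynomial map $\Psi:\mathbb R^N\to\mathbb R^N$ of degree less than $p$, with $|\Psi|_{0,1}\le C$, which has at least $2^N$ zeros $z$ satisfying $\|z\|\le2$ and $\|\Psi'(z)^{-1}\|\le2$. All norms are Euclidean.

**Proof**

Let $p\ge4$, to be fixed below. With independent standard Gaussian coefficients, put
$$H(x)=\frac1{24p\sqrt N}\sum_{i_1,\dots,i_p}g_{i_1\dots i_p}x_{i_1}\cdots x_{i_p},\qquad\Psi_0(x)=x-\nabla H(x).$$
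Let $A=\{x:1\le\|x\|^{p-2}\le2\}$. Call $x\in A$ *good* if $\|\Psi_0(x)\|\le3/\sqrt p$ and $\Psi_0'(x)$ has an inverse of norm at most $2$.

We estimate the probability that a given $x\in A$ is good. The law of $H$ is orthogonally invariant, so we may take $x=se_1$ with $\kappa=s^{p-2}\in[1,2]$. Put $u=\kappa g_{1\dots1}/(24\sqrt N)$. Differentiation at $x$ gives, for $i,j\ge2$,
$$\partial_1H=su,\quad\partial_1^2H=(p-1)u,\quad\partial_iH=\frac{s\kappa\,\xi_i}{24\sqrt{pN}},\quad\partial_i\partial_jH=\frac{\kappa\sqrt{1-1/p}}{24\sqrt N}\,W_{ij}.$$
Here $\xi$ is a standard Gaussian vector, and $W$ is distributed as $(Y+Y^T)/\sqrt2$ for a standard Gaussian matrix $Y$ of size $N-1$. The variables $u,\xi,W$ involve disjoint sets of coefficients and so are independent.

Consider the event

$$(4.1)\qquad|u-1|\le p^{-1/2},\qquad\|\xi\|\le2\sqrt N,\qquad\|W\|\le6\sqrt N .$$

The first condition places $g_{1\dots1}$ in a subinterval of $[0,36\sqrt N]$ of length at least $24$. By Markov's inequality and the standard bound $\mathbb E\|Y\|\le2\sqrt N$, the other two conditions have probabilities at least $3/4$ and $1/2$. Thus (4.1) has probability at least $e^{-648N}$.

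On this event, $\|\Psi_0(x)\|\le2(1+\frac16)/\sqrt p\le3/\sqrt p$. The symmetric matrix $\Psi_0'(x)$ has upper left entry $1-(p-1)u\le-1/2$, and its lower right block is at least $I/2$. For $h=(h_1,h')$ the mixed terms cancel in
$$\big\langle\Psi_0'(x)h,\ (-h_1,h')\big\rangle\ge\tfrac12\|h\|^2 .$$
Hence $x$ is good.

Let $\|g\|$ be the norm of the $p$-linear form with coefficients $g_{i_1\dots i_p}$. The unit sphere has a $1/(2p)$-net of at most $(1+4p)^N$ points, and $\|g\|$ is at most twice the largest modulus of the form on $p$-tuples from the net. For a sufficiently large $t=t(p)$, therefore,
$$\mathbb P\big(\|g\|>2t\sqrt N\big)\le2(1+4p)^{pN}e^{-t^2N/2}\le\tfrac12e^{-648N}.$$

Let $\omega_N$ be the volume of the unit ball. Since $N\ge2p$, we have $\operatorname{vol}A\ge2\omega_N$. By Fubini's theorem there is a realization with $\|g\|\le2t\sqrt N$ whose set $G$ of good points has volume at least $e^{-648N}\omega_N$. Fix it. The area formula gives
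$$\int_{\|y\|\le3/\sqrt p}\#\{x\in G:\Psi_0(x)=y\}\,dy=\int_G|\det\Psi_0'(x)|\,dx\ge2^{-N}e^{-648N}\omega_N .$$
So some $y$ with $\|y\|\le3/\sqrt p$ has at least $\big(\sqrt p/(6e^{648})\big)^N$ good preimages.

Fix $p$ with $\sqrt p\ge12e^{648}$ and put $\Psi=\Psi_0-y$. Then
$$|\Psi|_{0,1}\le\|y\|+1+\|g\|/(24\sqrt N),$$
which is bounded by an absolute constant. ■

**Theorem 4.1**

There is an absolute constant $c>0$ with the following property. For $1/\sqrt2<r<1$ there exist $M(r)$ and $N(r)$ such that, if $X$ is Euclidean $\mathbb R^N$ or $\mathbb C^N$ with $N\ge N(r)$, and
$$T\le\exp\big(c\,(r^2-\tfrac12)^2N\big),$$
then for every method with $T$ evaluations some polynomial $F\in\mathcal F(r,M(r))$ satisfies $\|F\|\ge1$ at all evaluated points and at the output.

**Proof**

We construct the example in dimension $N+1$. Let $Z$ be a set of $2^N$ zeros from Lemma 4.1. Since $\Psi''$ is bounded on $\bar B(0,2)$ by an absolute constant, Taylor's formula shows that the points of $Z$ have mutual distances at least some absolute $\delta\in(0,1)$.

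We first select a cluster of zeros which is not concentrated in a somewhat smaller ball. Define $\gamma>0$ by $(8/\delta)^\gamma=3/2$. Among the closed balls of $\mathbb R^N$ of radius $s\ge\delta/4$, maximize
$$s^{-\gamma N}\,\#(Z\cap\text{ball}).$$
A maximizer $\bar B(w,r_1)$ exists because $Z$ has finitely many subsets. The value at $\bar B(0,2)$ exceeds $(\delta/4)^{-\gamma N}$, so the maximizer contains at least two points of $Z$. It follows that $\delta/2\le r_1\le2$ and $\|w\|\le4$. Let $Z_1=Z\cap\bar B(w,r_1)$.

Put
$$\lambda=\tfrac12\big(r^2-\tfrac12\big),\qquad r_0^2=\tfrac12+\lambda ,$$
so that $r^2=r_0^2+\lambda$. Replace $\Psi(x)$ by $\Psi(w+r_1x/r_0)$ and transform $Z_1$ accordingly. Now $Z_1\subset\bar B(0,r_0)$, and $|\Psi|_{0,2}$ and $\|\Psi'(z)^{-1}\|$ for $z\in Z_1$ are bounded by absolute constants. Maximality gives

$$(4.2)\qquad\#\big(Z_1\cap\bar B(a,\theta r_0)\big)\le\theta^{\gamma N}\,\#Z_1\qquad\big(a\in\mathbb R^N,\ \tfrac12\le\theta\le1\big).$$

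In the complex case, extend $\Psi$ to $\mathbb C^N$. This multiplies the multilinear norms by at most $2^p$ and leaves the norms of real matrices unchanged.

Let $L=3/\lambda$, $\epsilon=\lambda^{3/2}/6$ and $Z_2=\{z\in Z_1:\|z\|>(1-\epsilon)r_0\}$. By (4.2), $\#Z_2\ge\frac12\#Z_1$ when $N$ is large in terms of $r$. Add one scalar variable $\mu$ and define
$$\Phi_0(x,\mu)=\Big(\Psi(x),\ \ \mu-L\big(r_0^2-\textstyle\sum_ix_i^2\big)\Big).$$
For $z\in Z_2$ the point $\alpha_z=\big(z,L(r_0^2-\|z\|^2)\big)$ is a zero of $\Phi_0$, and
$$\|\alpha_z\|^2\le r_0^2+(2L\epsilon)^2=r^2 .$$
The derivative at $\alpha_z$ is block triangular, and its inverse has norm at most a constant $C(r)\ge1$. Put $\Phi=C(r)\Phi_0$. Then $|\Phi|_{0,2}\le M(r)-1$ for a suitable $M(r)$.

It remains to verify (3.1). Suppose that $\|\Phi(x,\mu)\|<1$ and $(x,\mu)\in\bar B(\alpha_z,1)$. Then $|\mu|\le2$, so $|r_0^2-\sum x_i^2|\le3/L=\lambda$. The real vector $y=\operatorname{Re}x$ therefore satisfies
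$$\|y\|^2\ge\operatorname{Re}\sum x_i^2\ge\tfrac12,\qquad\|z-y\|\le1 .$$
Hence
$$\|z-\lambda y\|^2=(1-\lambda)\|z\|^2+\lambda\|z-y\|^2-\lambda(1-\lambda)\|y\|^2\le r_0^2-\frac{\lambda^2}2\le e^{-\lambda^2/2}r_0^2 .$$
For fixed $(x,\mu)$, all such $z$ thus lie in one ball of radius $e^{-\lambda^2/4}r_0$. By (4.2), condition (3.1) holds with $\nu=e^{-\gamma\lambda^2N/4}\,\#Z_1$.

Lemma 3.1 now applies whenever $T+1<\frac12e^{\gamma\lambda^2N/4}$. The theorem follows with $c=\gamma/32$ and $N(r)$ sufficiently large. ■

**Corollary 4.1**

Let $X_N$ be Euclidean $\mathbb R^N$ or $\mathbb C^N$, and fix $0<\varepsilon<1$.

(i) If $r<R/\sqrt2$, then $T(X_N,r,M,\varepsilon)$ is bounded independently of $N$ and $M$. For fixed $M$, a number of scalar partial derivatives polynomial in $N$ suffices.

(ii) If $R/\sqrt2<r<R$ and $M\ge M(r/R)$, then $T(X_N,r,M,\varepsilon)=e^{\Theta(N)}$ as $N\to\infty$.

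**Proof**

In (i), inequality (3.5) allows $k$ and $\sigma$, and hence $n$, to be chosen independently of $N$ in Theorem 2.1. In (ii), the lower bound is Theorem 4.1. The upper bound is (2.2) with $\sigma=1/2$ and the volume bound $k\le5^{2N}$. ■

**Remark 4.1**

For the maximum norm, the transition occurs at $R/2$. Below that value Theorem 2.1 applies with $k=1$. For $1/2<r<1$ take
$$\Phi(x)_i=\frac{x_i^2-r^2}{r(2r-1)} .$$
Its zeros are the $2^N$ points of $\{\pm r\}^N$, and the inverse derivatives there have norm less than $1$. A point with $\|\Phi(x)\|<1$ is at distance less than $2r-1$ from one zero, and so at distance greater than $1$ from the others. By Lemma 3.1, at least $2^N-1$ evaluations are needed for $\varepsilon<1$, with $M$ depending only on $r$. ■

**Remark 4.2**

The constants obtained from Lemma 4.1 are extremely large, and Theorem 4.1 is an asymptotic statement. We have not determined the least $M$ for which it holds, or the cost at $r=R/\sqrt2$ exactly. ■

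## 5. ENTIRE OPERATORS

We use the growth condition of Traub and Woźniakowski [76, Definition 3.2], with $\rho,\tau>0$:

$$(5.1)\qquad\frac{\|F^{(i)}(\alpha)\|}{i!}\le M\Big(\frac{\tau^i}{i!}\Big)^{1/\rho},\qquad i\ge0 .$$

Their Corollary 3.1 gives $I_n$ a radius of convergence of order at least $n^{1/\rho}$. In infinite dimension, memory and adaptation cannot improve this order at bounded cost.

**Theorem 5.1**

Let $X$ be infinite-dimensional, $n\ge2$ and $M=3+\tau^{-1/\rho}$. For every $T$ and every method with $T$ evaluations of order at most $n$, there is an entire $F$ satisfying (5.1), with
$$F(\alpha)=0,\qquad F'(\alpha)=I,\qquad\|\alpha\|\le C(\rho)\,(n/\tau)^{1/\rho},$$
such that $\|F\|=1$ at all evaluated points and at the output.

**Proof**

Answer every evaluation as for the constant map $v$, where $\|v\|=1$. The evaluated points and the output span a finite-dimensional subspace $V$. Let $r=C(\rho)(n/\tau)^{1/\rho}$. Choose a functional $\ell$ of norm one which vanishes on $V$, and a point $\alpha$ with $\|\alpha\|\le r$ and $\ell(\alpha)=r/2$.

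The Weierstrass factor $E(z)=(1-z)\exp\big(\sum_{1\le j\le\rho}z^j/j\big)$ satisfies $|E(z)|\le\exp(A|z|^\rho)$ on $\mathbb C$, with $A=A(\rho)$. Put
$$h(x)=E\big(-2\ell(x-\alpha)/r\big)^n,\qquad F(x)=(1-h(x))^2v+h(x)(x-\alpha).$$
Since $h$ vanishes to order $n$ on $V$, the operator $F$ produces the answers given and equals $v$ on $V$. Since $h(\alpha)=1$, we have $F(\alpha)=0$ and $F'(\alpha)=I$.

As entire functions of $s=\ell(x-\alpha)$, both $h$ and $h^2$ are bounded by $\exp(b|s|^\rho)$, where $b=2An(2/r)^\rho$. Choose $C(\rho)$ so that $e\rho b\le\tau/2$. By Cauchy's estimate, their $i$th coefficients, $i\ge1$, have modulus at most
$$(e\rho b/i)^{i/\rho}\le c_i:=\big((\tau/2)^i/i!\big)^{1/\rho}.$$
Therefore $\|F^{(i)}(\alpha)\|/i!\le3c_i+c_{i-1}$, with $c_0=1$. Since $i\,2^{1-i}\le1$, this proves (5.1). ■
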